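# High-Dimensional Gaussian Copula Regression: Adaptive Estimation from a Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cai and Zhang that the Lasso based on Kendall's tau attains the convergence rates of sparse linear regression under a Gaussian copula. The proof covers all sparsity levels $s=o(n/\log p)$ and all tuning constants $C_1>2M$ in the original statement. Its main ingredient is one variance bound, obtained from the Gaussian Poincaré inequality, which controls both the gradient and the curvature of the loss. Sub-Gaussianity of sign vectors and sparse spectral norm bounds are not needed. We also show that the unconstrained minimizer can fail to exist and that the accompanying sign consistency claim is false as printed. Both points are repaired.

# 1 Introduction

A response and its covariates often satisfy a linear model only after each variable has been transformed. Gaussian copula regression allows the transformations to be arbitrary increasing functions. One observes $n$ independent copies of $(Y,X_1,\dots,X_p)$ and assumes that
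$$Z=(Z_0,\dots,Z_p)=\big(f_0(Y),f_1(X_1),\dots,f_p(X_p)\big)\sim N(0,\Sigma),$$
where the $f_j$ are unknown and strictly increasing, and $\Sigma=(\sigma_{jk})$ is a positive definite correlation matrix. The target is the latent regression vector $\beta=\Sigma_{XX}^{-1}\Sigma_{XY}$, which has at most $s$ nonzero entries.

Cai and Zhang [5] estimate $\beta$ by inserting a rank-based estimate of $\Sigma$ into the Lasso. Their main result, Theorem 2.1 of the December 2015 preprint, states that the $\ell_2$ and $\ell_1$ errors are of order $\sqrt{s\log p/n}$ and $s\sqrt{\log p/n}$. Their results on prediction and inference, which we do not revisit, take it as an input. As T. Zhao [12] points out, their gradient bound carries a factor $1+\|\beta\|_1$, so their argument gives these rates only for bounded $\|\beta\|_1$. He removes this factor for a different estimator, based on normal scores. Multivariate responses are studied in [13].

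The closest complete argument we know for Kendall's tau is that of Barber and Kolar [2], for an $\ell_1$-constrained Lasso with a sufficiently large tuning constant. They prove that Gaussian sign vectors are sub-Gaussian (see also [14]) and deduce a sparse spectral norm bound for Kendall's matrix. They carry this bound to approximately sparse vectors and through the sine transformation, and then apply a general theorem on nonconvex penalized estimators.

The present paper replaces this chain by a second-moment calculation. Up to a negligible remainder, the error in estimating $\Sigma$ is an average of independent matrices. Their bilinear forms have dimension-free variance, and their quadratic forms are bounded below. Bernstein's inequality and two finite union bounds then give all the control that the Lasso requires. The calculation is sharp enough to reach the threshold $C_1>2M$ stated in [5].

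Section 2 defines the estimator and states the results. Section 3 discusses the method and its sources. The results are proved in Section 4, and two auxiliary lemmas in Section 5.

# 2 Adaptive Estimation and Model Selection

We first fix notation. For a matrix $A$, $|A|_\infty$ is the largest absolute entry and $\|A\|_F$ is the Frobenius norm. Vectors indexed by a subset of $\{0,\dots,p\}$ are padded with zeros when needed, and $e_j$ is the $j$th coordinate vector. Put
$$\delta=\sqrt{\frac{\log p}{n}},\qquad \Lambda=\lambda_{\max}(\Sigma),\qquad S=\operatorname{supp}(\beta).$$
We take $s\ge1$ and $p\ge3$; for $p\le 2$ the probability bounds in the theorems are trivial. The assumption $s=o(n/\log p)$ reads $s\delta^2\to0$, and all assertions are for sufficiently large $n$. Since $\Sigma$ has unit diagonal, a condition number bound $\kappa(\Sigma)\le M$ implies
$$M^{-1}\le\lambda_{\min}(\Sigma)\le1\le\Lambda\le M,\qquad \Lambda\|x\|_2^2\le M\,x^\top\Sigma x\quad\text{for all }x. \tag{1}$$

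## 2.1 The Rank-Based Lasso

Let $Z^{(1)},\dots,Z^{(n)}$ be the latent observations. Kendall's matrix
$$\hat T=(\hat\tau_{jk})=\binom n2^{-1}\sum_{i<i'}\operatorname{sgn}(Z^{(i)}-Z^{(i')})\operatorname{sgn}(Z^{(i)}-Z^{(i')})^\top$$
depends only on ranks, so it can be computed from the data. Its mean $T$ has entries $\tau_{jk}=\frac2\pi\arcsin\sigma_{jk}$. Let $\hat\Sigma$ have entries $\hat\sigma_{jk}=\sin(\pi\hat\tau_{jk}/2)$. The estimator of [5] minimizes
$$Q(b)=\tfrac12b^\top\hat\Sigma_{XX}b-\hat\Sigma_{YX}b+\lambda\|b\|_1$$
over $\mathbb R^p$. If $\hat\Sigma_{XX}$ has a negative eigenvalue, then $Q$ is unbounded below. This can be the typical case.

**Proposition 2.1.** *If $\Sigma=I$ and $p=n^2$, then $\inf Q=-\infty$ with probability tending to one.*

Following [7], we therefore also consider minimization over the ball
$$\mathcal B=\{b\in\mathbb R^p:\|b\|_1\le r/\delta\},$$
on which a minimizer always exists. Here $r>0$ is any constant that is small enough in terms of $M$ and, in Theorem 2.1, $C_1$. The radius does not depend on $s$ or $\beta$.

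## 2.2 Estimation of $\beta$

**Theorem 2.1.** *Let $\beta$ be $s$-sparse, $\kappa(\Sigma)\le M$ and $s=o(n/\log p)$. Take $\lambda=C_1\sqrt{\log p/n}$ with a constant $C_1>2M$. With probability at least $1-2p^{-1}$, every minimizer $\hat\beta$ of $Q$, over either $\mathbb R^p$ or $\mathcal B$, satisfies*
$$\|\hat\beta-\beta\|_2\le44MC_1\sqrt{\frac{s\log p}{n}},\qquad \|\hat\beta-\beta\|_1\le\frac{242MC_1^2}{C_1-2M}\,s\sqrt{\frac{\log p}{n}}. \tag{2}$$
*On the same event, the two problems have the same minimizers whenever $\hat\Sigma_{XX}$ is positive semidefinite.*

Thus the rates claimed in [5] hold for the original estimator whenever it exists, and the constrained estimator extends it to the remaining samples. The statement in [5] also assumes restricted strong convexity (RSC) with constants $(\gamma_1,s,3)$. This means that $\theta^\top\Sigma_{XX}\theta\ge\gamma_1\|\theta\|_2^2$ whenever $\|\theta_{J^c}\|_1\le3\|\theta_J\|_1$ for some $|J|\le s$. By (1), it holds automatically with $\gamma_1=1/M$.

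## 2.3 Sign Consistency

The theorem in [5] makes a second claim, for a larger penalty. Given a constant $\alpha\in(0,1]$, suppose that
$$\lambda=\frac{8M(2-\alpha)}{\alpha}\sqrt s\,\delta,\qquad \min_{j\in S}|\beta_j|\ge\frac{8M\sqrt s\,\delta+4\lambda}{\gamma_1}. \tag{3}$$
The claim is that $|\Sigma_{SS^c}|_\infty\le1-\alpha$ then ensures recovery of the signs of $\beta$. (Complements are taken in $\{1,\dots,p\}$.) This condition is not sufficient. With $w=\Sigma_{SS}^{-1}\operatorname{sgn}(\beta_S)$, we replace it by
$$\|\Sigma_{S^cS}\,w\|_\infty\le1-\alpha,\qquad \|w\|_\infty\le4/\gamma_1. \tag{4}$$
The first inequality is the irrepresentable condition of [11]. The second limits the shrinkage bias.

**Theorem 2.2.** *Let $\beta$ be $s$-sparse, $\kappa(\Sigma)\le M$ and $s=o(n/\log p)$, and let $\Sigma_{XX}$ satisfy RSC with constants $(\gamma_1,s,3)$. Assume (3) and (4). With probability at least $1-2p^{-1}$, every minimizer $\hat\beta$ of $Q$, over either $\mathbb R^p$ or $\mathcal B$, satisfies $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta)$.*

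Neither inequality in (4) can be omitted.

**Proposition 2.2.** *There are sequences of models satisfying all the hypotheses of the sign claim in [5] for which, with probability tending to one, $Q$ has a unique minimizer and its signs differ from those of $\beta$. This happens (a) with only the first inequality in (4) violated, and (b) with $\Sigma_{SS^c}=0$, so that only the second is violated.*

By (b), reading $|\cdot|_\infty$ as another matrix norm does not rescue the printed claim.

# 3 Discussion

The proof is short because the Lasso needs only a lower bound on curvature. A spectral norm bound also controls upper tails, which is why sub-Gaussianity enters [2] and [5]. For a random variable that is bounded below, the lower tail of a sample mean is controlled by the variance. For the gradient, the crude range bound $O(\sqrt s)$ is enough, because its effect in Bernstein's inequality vanishes when $s\delta^2\to0$. In return for its greater length, the approach of [2] gives two-sided bounds and covers elliptical copulas.

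Several ingredients come from earlier work. Mitra and Zhang [8] used the Hoeffding decomposition to avoid sign sub-Gaussianity, and then split its linear term further to obtain spectral bounds. Expansions with a small entrywise remainder also appear in [2] and [12]. Li, Wang and Wang [6] applied the Poincaré inequality to quadratic forms in the vector $(2\Phi(Z_j)-1)_j$. Here it is applied twice to the exact influence function of $\hat\Sigma$, where the derivative of the sine cancels a conditional standard deviation.

The emphasis on lower tails follows Oliveira [9]. The averaging in Step 1 below is Maurey's argument, as used in the transfer principle [9, Lemma 5.1]. We apply it directly to a finite set of integer vectors. Allowing some gradient coordinates to exceed $\lambda$ is an idea found, for example, in [3]. Theorem 2.2 uses the primal-dual witness construction of [10].

# 4 Proofs

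## 4.1 Technical Tools

We use three classical inequalities.

*Bernstein's inequality* [4, Chapter 2]. If $W_1,\dots,W_n$ are i.i.d. with mean zero and variance at most $\nu$, and $W_i\le L$ for some $L>0$, then for $t>0$
$$P\Big(\frac1n\sum_iW_i\ge t\Big)\le\exp\Big(-\frac{nt^2}{2\nu+2Lt/3}\Big). \tag{5}$$

*Hoeffding's inequality for degenerate U-statistics* [1, Proposition 2.3]. Let $g$ be a symmetric real kernel with $|g|\le4$ and $\mathbb Eg(z,Z)=0$ for all $z$. There are absolute constants $c,C>0$ such that for $t>0$
$$P\Big(\Big|\binom n2^{-1}\sum_{i<i'}g(Z^{(i)},Z^{(i')})\Big|>\frac tn\Big)\le Ce^{-ct}. \tag{6}$$

*The Gaussian Poincaré inequality.* Let $V$ be a centered Gaussian vector with covariance at most $\Lambda I$, and let $f$ be continuously differentiable with bounded gradient. Then
$$\operatorname{Var}f(V)\le\Lambda\,\mathbb E\|\nabla f(V)\|_2^2,\quad\text{with }\Lambda/2\text{ in place of }\Lambda\text{ if }f\text{ is even}. \tag{7}$$
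Indeed, for standard $V$ let $f_{[k]}$ be the Hermite component of degree $k$. Then $\operatorname{Var}f=\sum_{k\ge1}\mathbb Ef_{[k]}^2$ and $\mathbb E\|\nabla f\|_2^2=\sum_kk\,\mathbb Ef_{[k]}^2$, and $f_{[1]}=0$ for even $f$. A linear change of variables gives (7).

Now put $c_{jk}=(1-\sigma_{jk}^2)^{1/2}=\cos(\pi\tau_{jk}/2)$ and define
$$h(z)=\mathbb E\big[\operatorname{sgn}(z-Z)\operatorname{sgn}(z-Z)^\top\big],\qquad H_{jk}(z)=\pi c_{jk}\big(h_{jk}(z)-\tau_{jk}\big),\qquad \bar H=\frac1n\sum_iH(Z^{(i)}).$$
The matrix $H(z)$ is symmetric with zero diagonal, $|H(z)|_\infty\le2\pi$, and $\mathbb EH(Z)=0$. The first lemma is a routine entrywise linearization.

**Lemma 4.1.** *Write $\hat\Sigma-\Sigma=\bar H+R$. There is an absolute constant $K$ such that, if $\delta\le1$, then with probability at least $1-p^{-2}$ we have $|\hat T-T|_\infty\le K\delta$ and $|R|_\infty\le K\delta^2$.*

The second lemma is the core of the proof.

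**Lemma 4.2.** *For all $u,v,z\in\mathbb R^{p+1}$,*

1. $\operatorname{Var}\big(u^\top H(Z)v\big)\le\frac43\Lambda^2\big(\|u\|_2^2\|v\|_2^2+(u^\top v)^2\big)$;
2. $u^\top H(z)u\ge-8\Lambda\|u\|_2^2$.

## 4.2 Proof of Theorem 2.1

We intersect the event of Lemma 4.1 with one event from each of the first two steps. The total failure probability is at most $3p^{-2}\le2p^{-1}$.

**Step 1: Curvature.** We show that, for a constant $K_M$ depending only on $M$,
$$\theta^\top\hat\Sigma_{XX}\theta\ge\frac{\|\theta\|_2^2}{2M}-K_M\delta^2\|\theta\|_1^2\qquad\text{for all }\theta\in\mathbb R^p. \tag{8}$$
Put $\varepsilon=1/(2M)$ and $A=\bar H_{XX}+\varepsilon I$. For a fixed unit vector $x$, Lemma 4.2 lets us apply (5) to $-x^\top H(Z)x$ with $\nu=8M^2/3$, $L=8M$ and $t=\varepsilon$. This gives
$$P(x^\top Ax<0)\le e^{-n/(32M^4)}\le p^{-4N},\qquad N=\Big\lfloor\frac1{128M^4\delta^2}\Big\rfloor\to\infty.$$
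At most $(2p)^N\le p^{2N}$ vectors are sums of $N$ terms from $\{\pm e_1,\dots,\pm e_p\}$. With probability at least $1-p^{-2}$, all of them satisfy $x^\top Ax\ge0$.

Fix a sample in this event and let $\|\theta\|_1=1$. Draw $y_1,\dots,y_N$ independently, each equal to $\operatorname{sgn}(\theta_j)e_j$ with probability $|\theta_j|$. Then $\mathbb Ey_i=\theta$, and $y_i^\top Ay_i=\varepsilon$ because $\bar H$ has zero diagonal. Averaging over the $y_i$ gives
$$0\le\mathbb E\Big(\sum_iy_i\Big)^{\!\top}A\Big(\sum_iy_i\Big)=N(N-1)\,\theta^\top A\theta+N\varepsilon.$$
By homogeneity, $\theta^\top\bar H\theta\ge-\varepsilon\|\theta\|_2^2-\varepsilon\|\theta\|_1^2/(N-1)$ for all $\theta\in\mathbb R^p$. Adding $\theta^\top\Sigma\theta\ge\|\theta\|_2^2/M$ and $\theta^\top R\theta\ge-K\delta^2\|\theta\|_1^2$ proves (8).

**Step 2: Gradient.** Let $\xi=\hat\Sigma_{XY}-\hat\Sigma_{XX}\beta$. We show that, with a deterministic $o(1)$ term independent of $\theta$,
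$$\xi^\top\theta\le(2M+o(1))\,\delta\|\theta\|_1+18M\delta\|\theta\|_2\qquad\text{for all }\theta\in\mathbb R^p. \tag{9}$$
Put $v=(1,-\beta^\top)^\top$. Then $(\Sigma v)_j=0$ for $j\ge1$, so $\xi_j=(\bar Hv)_j+(Rv)_j$. The residual variance $v^\top\Sigma v$ is at most one. By (1),
$$\Lambda\|v\|_2^2\le M,\qquad \|v\|_1\le\sqrt{(s+1)M}=o(1/\delta).$$
In particular $\|Rv\|_\infty=o(\delta)$.

Let $u\in\{0,\pm1\}^p$ have at most nine nonzero entries. Since $u_0=0$, Lemma 4.2 gives
$$\operatorname{Var}\big(u^\top H(Z)v\big)\le\tfrac43\Lambda^2\|u\|_2^2\big(1+2\|\beta\|_2^2\big)\le\tfrac43\Lambda^2\|u\|_2^2\|v\|_2^4\le12M^2.$$
Also $|u^\top H(Z)v|\le18\pi\|v\|_1=o(1/\delta)$. By (5),
$$P\big(u^\top\bar Hv>18M\delta\big)\le\exp\Big(-\frac{324M^2\log p}{24M^2+o(1)}\Big)\le p^{-13}.$$
The number of such $u$ is at most $\sum_{i\le9}(2p)^i/i!\le e^2p^9\le p^{11}$. Hence, with probability at least $1-p^{-2}$, any nine or fewer of the numbers $|(\bar Hv)_j|$, $j\ge1$, have sum at most $18M\delta$. Then at most eight of them exceed $2M\delta$. Those coordinates contribute at most $18M\delta\|\theta\|_\infty$ to $\theta^\top\bar Hv$, and the others at most $2M\delta\|\theta\|_1$. This proves (9).

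**Step 3: Conclusion.** Put $a=(C_1-2M)/2$ and require $K_Mr\le a/2$. We have $\beta\in\mathcal B$, since $\|\beta\|_1=o(1/\delta)$. Let $\hat\beta$ minimize $Q$ over $\mathcal B$ and put $\theta=\hat\beta-\beta$, so that $\delta\|\theta\|_1\le2r$. Sparsity gives $\|\hat\beta\|_1-\|\beta\|_1\ge\|\theta\|_1-2\sqrt s\|\theta\|_2$. Using (8), (9) and $18M\delta\le9\lambda\sqrt s$, we get
$$\begin{aligned}0\ge Q(\hat\beta)-Q(\beta)&=\tfrac12\theta^\top\hat\Sigma_{XX}\theta-\xi^\top\theta+\lambda\big(\|\hat\beta\|_1-\|\beta\|_1\big)\\&\ge\frac{\|\theta\|_2^2}{4M}-11\lambda\sqrt s\,\|\theta\|_2+\big(2a-K_Mr-o(1)\big)\delta\|\theta\|_1.\end{aligned}$$
The last term is at least $a\delta\|\theta\|_1$. Dropping it gives $\|\theta\|_2\le44M\lambda\sqrt s$. The first two terms have sum at least $-121M\lambda^2s$, so $a\delta\|\theta\|_1\le121M\lambda^2s$. These are the bounds (2).

Since $s\delta=o(1/\delta)$, every minimizer over $\mathcal B$ lies in its interior. If $\hat\Sigma_{XX}$ is positive semidefinite, then $Q$ is convex and these points are global minimizers. The set of global minimizers is then convex, meets $\mathcal B$ and avoids its boundary, so it is contained in $\mathcal B$. Otherwise $Q$ has no global minimizer. □

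## 4.3 Proof of Theorem 2.2

We use the events of Lemma 4.1 and Step 1, and one further event of failure probability at most $p^{-2}$. Write $D=\hat\Sigma-\Sigma$.

**Step 1: The population solution.** Put $b^*=\beta-\lambda w$ and $v^*=(1,-b^{*\top})^\top$. By (3) and (4), $b^*$ has the signs of $\beta$, and $|b_j^*|\ge8M\sqrt s\,\delta/\gamma_1$ on $S$. Consequently
$$v^{*\top}\Sigma v^*=1-b^{*\top}\Sigma_{XX}b^*-2\lambda\|b^*\|_1\le1.$$
Define $u_j=\gamma_1\Sigma_{SS}^{-1}e_j$ for $j\in S$, and $u_j=e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$ for $j\in S^c$. In the first case $\|u_j\|_2\le1$ by RSC. In the second, $u_j^\top\Sigma u_j\le1$, since it is a residual variance.

Let $\mathcal U$ consist of $v^*$, all the $u_j$, and the $e_j$ with $j\in S$. Each of its at most $2p+1$ members is $(s+1)$-sparse and satisfies $\Lambda\|u\|_2^2\le M$. For $u,u'\in\mathcal U$, apply (5) with $\nu=8M^2/3$ and $L=2\pi\|u\|_1\|u'\|_1$. This gives $|u^\top\bar Hu'|\le6M\delta+4L\delta^2$, except with probability $2p^{-6}$. Since $2(2p+1)(p+1)p^{-6}\le p^{-2}$, we may assume
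$$|u^\top Du'|\le6M\delta+(8\pi+K)\delta^2\|u\|_1\|u'\|_1\qquad\text{for all }u,u'\in\mathcal U.$$
In particular, uniformly over $u\in\mathcal U$,
$$\|(Du)_S\|_\infty\le7M\delta,\qquad|u^\top Dv^*|\le6M\delta+O(s\delta^2). \tag{10}$$

**Step 2: The candidate.** By (8), $\hat\Sigma_{SS}\succeq I/(4M)$. Let $\tilde b$ be supported on $S$ and solve
$$\hat\Sigma_{SY}-\hat\Sigma_{SS}\tilde b_S=\lambda\operatorname{sgn}(\beta_S). \tag{11}$$
Put $\theta=\tilde b-b^*$ and
$$g=\hat\Sigma_{XY}-\hat\Sigma_{XX}\tilde b-\lambda\Sigma_{XX}w=(Dv^*)_X-\hat\Sigma_{XX}\theta.$$
Since $g_S=0$, (10) gives $\|\theta\|_2\le28M^2\sqrt s\,\delta$, and hence $\|\theta\|_1=O(s\delta)$. Using (10) again,
$$|u_j^\top g+u_j^\top\Sigma\theta|=|u_j^\top Dv^*-u_j^\top D\theta|\le6M\delta+O(s\delta^2)\le7M\sqrt s\,\delta.$$
For $j\in S$ the left side equals $\gamma_1|\theta_j|$, so $\tilde b$ has the signs of $\beta$. For $j\in S^c$ it equals $|g_j|$. Since $\alpha\lambda\ge8M\sqrt s\,\delta$, (4) now gives
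$$|(\hat\Sigma_{XY}-\hat\Sigma_{XX}\tilde b)_j|\le\lambda-M\delta\qquad(j\in S^c). \tag{12}$$

**Step 3: Uniqueness.** Require $K_Mr\le M$. The point $\tilde b$ is interior to $\mathcal B$, because $\|\tilde b\|_1=O(\sqrt s+s\delta)=o(1/\delta)$. Suppose $\tilde b+x\in\mathcal B$, so that $\delta\|x_{S^c}\|_1\le r$. By (11), (12), (8) and $\|x\|_1^2\le2s\|x\|_2^2+2\|x_{S^c}\|_1^2$,
$$Q(\tilde b+x)-Q(\tilde b)\ge\tfrac12x^\top\hat\Sigma_{XX}x+M\delta\|x_{S^c}\|_1\ge\Big(\frac1{4M}-K_Ms\delta^2\Big)\|x\|_2^2.$$
Thus $\tilde b$ is the only minimizer over $\mathcal B$. Global minimizers are handled by convexity, as in Section 4.2. □

## 4.4 Proof of Proposition 2.1

The matrix $\hat T_{XX}$ has rank at most $\binom n2$, so its kernel has dimension at least $p/2$. Put
$$E=\hat\Sigma_{XX}-\tfrac\pi2\hat T_{XX}+\big(\tfrac\pi2-1\big)I.$$
Its diagonal is zero. On the event of Lemma 4.1 its other entries are $O(\delta^3)$, so $\|E\|_F^2=O(p^2\delta^6)=o(p)$. If $\hat\Sigma_{XX}$ were positive semidefinite, every unit vector $x$ in the kernel would satisfy $x^\top Ex\ge\pi/2-1$. This would force $\|E\|_F^2\ge(\pi/2-1)^2p/2$, a contradiction. □

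## 4.5 Proof of Proposition 2.2

Take $p=\lfloor n^{1/4}\rfloor$. Let $\sigma_{1k}=-1/40$ for $2\le k\le401$, and let all other pairs of covariates be uncorrelated. The eigenvalues of $\Sigma_{XX}$ lie in $[1/2,3/2]$, so RSC holds with $\gamma_1=1/2$. By Lemma 4.1, $\|\hat\Sigma-\Sigma\|_F=O(p\delta)\to0$ with probability tending to one, and then $Q$ has a unique minimizer.

Let $Z_0$ be $\sum_j\beta_jZ_j$ plus independent Gaussian noise, scaled so that $\operatorname{Var}Z_0=1$. Take $s=|S|$ and $\lambda$ as in (3), in one of the following two models.

(a) $S=\{2,\dots,401\}$, $\beta_j=1/40$ on $S$, and $\alpha=1/2$. Then $\Sigma$ consists of a fixed positive definite block and an identity block, and we take $M=\kappa(\Sigma)$. Here $w=\mathbf 1$ and $\Sigma_{1S}w=-10$.

(b) $S=\{1,\dots,401\}$, $\beta_j=10\lambda$ on $S$, and $\alpha=1$. Then $\kappa(\Sigma)\to3$, and we take $M=4$. Here $\Sigma_{SS^c}=0$, and solving $\Sigma_{SS}w=\mathbf 1$ gives $w_1=44/3$.

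Both models satisfy (3) and $|\Sigma_{SS^c}|_\infty\le1-\alpha$ for large $n$. On the fixed block $\{0,\dots,401\}$ we have $\hat\Sigma-\Sigma=O_P(n^{-1/2})=o_P(\lambda)$. A minimizer with the correct signs must be the solution $\tilde b$ of (11), which satisfies
$$\tilde b=\beta-\lambda w+o_P(\lambda).$$
In (a), this gives $(\hat\Sigma_{XY}-\hat\Sigma_{XX}\tilde b)_1=-10\lambda+o_P(\lambda)$, whereas optimality requires absolute value at most $\lambda$. In (b), it gives $\tilde b_1=-\frac{14}3\lambda+o_P(\lambda)$, whereas $\beta_1>0$. In both models the probability of correct signs tends to zero. □

# 5 Proof of Auxiliary Lemmas

### Proof of Lemma 4.1

The Hoeffding decomposition reads
$$\hat\tau_{jk}-\tau_{jk}=\frac2n\sum_i\big(h_{jk}(Z^{(i)})-\tau_{jk}\big)+U_{jk},$$
where $U_{jk}$ is the U-statistic with kernel
$$\operatorname{sgn}(z_j-z_j')\operatorname{sgn}(z_k-z_k')-h_{jk}(z)-h_{jk}(z')+\tau_{jk}.$$
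This kernel satisfies the conditions of (6). By (5), (6) and a union bound, with probability at least $1-p^{-2}$ the first term is $O(\delta)$ and $U_{jk}=O(\delta^2)$ for all $j,k$, with absolute constants. Taylor's formula then gives
$$\hat\sigma_{jk}-\sigma_{jk}=\tfrac\pi2c_{jk}(\hat\tau_{jk}-\tau_{jk})+O(\delta^2)=\bar H_{jk}+O(\delta^2).\qquad\square$$

### Proof of Lemma 4.2

**1.** Let $\Phi$ be the standard normal distribution function and put $\psi=2\Phi-1$. Then
$$m:=\mathbb E\,\psi'(Z_0)^2=\frac2{\pi\sqrt3}.$$
For $j\ne k$, conditioning on $Z_j$ gives
$$h_{jk}(z)=\int\operatorname{sgn}(z_j-x)\,\psi\Big(\frac{z_k-\sigma_{jk}x}{c_{jk}}\Big)\,d\Phi(x),\qquad\text{so}\qquad\partial_jh_{jk}(z)=\psi'(z_j)\,\psi\Big(\frac{z_k-\sigma_{jk}z_j}{c_{jk}}\Big).$$
Put $A=uv^\top+vu^\top$ and $F(z)=u^\top H(z)v=\sum_{j<k}A_{jk}H_{jk}(z)$. For fixed $j$,
$$\partial_jF(Z)=\pi\,\psi'(Z_j)\,G(V),\qquad G(V)=\sum_{k\ne j}A_{jk}c_{jk}\,\psi(V_k/c_{jk}),\qquad V_k=Z_k-\sigma_{jk}Z_j.$$
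The Gaussian vector $V$ is independent of $Z_j$ and has covariance at most $\Lambda I$. Each $V_k/c_{jk}$ is standard normal. The function $G$ is odd, so $\mathbb EG(V)=0$, and $\partial_kG(V)=A_{jk}\psi'(V_k/c_{jk})$. Hence (7) gives $\mathbb EG(V)^2\le\Lambda m\sum_kA_{jk}^2$. Using independence and summing over $j$,
$$\mathbb E\|\nabla F(Z)\|_2^2\le\pi^2m^2\Lambda\|A\|_F^2=\tfrac43\Lambda\|A\|_F^2.$$
Since $Z$ and $-Z$ have the same law, $h$ and $F$ are even. A second application of (7) yields
$$\operatorname{Var}F(Z)\le\tfrac23\Lambda^2\|A\|_F^2=\tfrac43\Lambda^2\big(\|u\|_2^2\|v\|_2^2+(u^\top v)^2\big).$$

**2.** Write $H(z)=\pi h(z)-2\Sigma+E$, where
$$E_{jk}=-\pi(1-c_{jk})h_{jk}(z)+2(\sigma_{jk}-c_{jk}\arcsin\sigma_{jk}).$$
On $[0,\pi/2]$ we have $\sin x\cos x\le x\cos x\le\sin x$, so $|\sigma_{jk}-c_{jk}\arcsin\sigma_{jk}|\le1-c_{jk}\le\sigma_{jk}^2$. Thus $|E_{jk}|\le(\pi+2)\sigma_{jk}^2$. Moreover $\sum_k\sigma_{jk}^2=(\Sigma^2)_{jj}\le\Lambda$. The symmetric matrix $E$ therefore has absolute row sums, and hence spectral norm, at most $(\pi+2)\Lambda$. Since $h(z)$ is positive semidefinite by its definition,
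$$H(z)\succeq-(\pi+4)\Lambda I\succeq-8\Lambda I.\qquad\square$$
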